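\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\poi}{poi}
\DeclareMathOperator{\ct}{ct}

\title{Likelihood-Free Hypothesis Testing Across Separate Quantum Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three devices emit copies of unknown $n$-dimensional quantum states $P$, $Q$, and $D\in\{P,Q\}$, where $P$ and $Q$ are $\eps$-far in trace distance. The goal is to identify $D$. Any number of copies from one device may be measured jointly, but only the classical outcome is kept. We determine the tradeoff between reference and target copies up to logarithmic factors. With $s$ copies of each reference and $s_D\leq s$ copies of the target, testing is possible exactly when $s_D\geq1/\eps^2$ and $s\,s_D\min\{\sqrt s,n\}\geq n^3/\eps^4$. In particular, testing whether two such devices emit the same state takes $\widetilde\Theta(n^{6/5}/\eps^{8/5}+n/\eps^2)$ copies. The exponent $6/5$ lies strictly between the exponent $1$ for measurements across devices and the exponent $3/2$ for single-copy measurements. We also show that, unlike in the classical problem, extra copies of one reference do not help when the target is too scarce to be certified. The upper bound rests on a quantum form of flattening, namely an estimator of the resolvent $(I+u\rho)^{-1}$ whose error bound does not depend on $\rho$.

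As an application, we find the adaptive and non-adaptive copy complexities of clustering $k$ devices when one of the two cluster states is known. The worst-case adaptivity gap is $\widetilde\Theta(k^{3/8})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Likelihood-free hypothesis testing (LFHT) asks which of two simulators, $P$ or $Q$, matches an experiment $D$, when all three can only be sampled \citep{GP24,GHP23}. For distributions on $n$ elements, \citet{KPS26b} recently found all feasible sample budgets $(s_P,s_Q,s_D)$ up to logarithmic factors. Their answer is governed by \emph{flattening}. Heavy elements hide the informative collisions, and the best-sampled source can locate these elements on behalf of the others.

We study this question when the sources are quantum devices and $P,Q,D$ are mixed states. Comparing the outputs of different devices is known as cross-platform verification \citep{Elb20}. A device may be able to process many of its own copies coherently while having no quantum link to any other device. This case falls between two well-studied models. With measurements across devices, testing $P=Q$ takes $\Theta(n/\eps^2)$ copies \citep{OW15,BOW19}. With single-copy measurements, it takes $\Omega(n^{3/2}/\eps^2)$ copies \citep{CHLL22}. For the related task of estimating $\tr(PQ)$, joint measurements within each device give no worst-case advantage over single-copy measurements \citep{ALL22}.

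We show that for testing in trace distance they give a polynomial advantage, and we determine its size. For constant $\eps$ and $s_D\leq s_P=s_Q\leq n^2$, the boundary of the feasible region is
\begin{align*}
s_Q^{3/2}\,s_D=\widetilde\Theta(n^3).
\end{align*}
At one end is the tomography rate $s_Q=n^2$. At the other end is closeness testing, whose complexity is $\widetilde\Theta(n^{6/5})$. We also treat unequal references. Classically, extra samples from $P$ can reduce $s_D$ polynomially even when $s_D$ is too small for identity testing. In the corresponding quantum range, $s_D\ll n$, a full description of $P$ brings at most a logarithmic gain. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $n$, $1/\eps$, and the number of devices.

\subsection{Application to Clustering}

Suppose that $r$ out of $k$ devices share a defect, so that they emit an unknown state $Q$ in place of a specified state $P$. We determine the number of copies needed to find them, both when copies are allocated adaptively and when the allocation is fixed in advance (Section~\ref{sec:clustering}). The largest ratio between the two complexities is $\widetilde\Theta(k^{3/8})$. This is polynomially larger than the gap $\widetilde\Theta(k^{1/4})$ that \citet{KPS26b} found for clustering distributions.

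\section{Preliminaries and Background}\label{sec:setup}

A \emph{protocol} proceeds in steps. In each step it chooses one source, a number of fresh copies from that source, and an arbitrary joint measurement (POVM) of those copies. It records the outcome and discards the copies. All choices may depend on all earlier outcomes, and the number of steps and the batch sizes are limited only by the budgets. This includes every protocol in which the devices take turns to measure all of their copies and announce the result.

A triple $(s_P,s_Q,s_D)$ is \emph{feasible} if some protocol that always respects these budgets identifies $D\in\{P,Q\}$ with probability at least $2/3$, for all states $P,Q$ on $\C^n$ with $\frac12\|P-Q\|_1\geq\eps$. We order the references so that $s_P\geq s_Q$, and define
\begin{align*}
\alpha(s):=\max\left\{1,\frac{n}{\sqrt s}\right\}.
\end{align*}
We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Frobenius, and operator norms, and $\poi_s(N)=e^{-s}s^N/N!$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

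\paragraph{Schur--Weyl duality.}
We have $(\C^n)^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where $\lambda$ ranges over Young diagrams with $N$ boxes and $\ell(\lambda)\leq n$ rows. Permutation-invariant operators act on the factors $V_\lambda$, and permutations act on the factors $S_\lambda$. The box in row $i$ and column $j$ has content $\ct(\square)=j-i$. We use four known facts. See \citet{OW15,OV96} for the first three and \citet{Ker00} for the last.
\begin{enumerate}[label=(S\arabic*),itemsep=1pt]
\item\label{s:rsk} Measuring $\lambda$ on $\rho^{\otimes N}$ gives the RSK shape of $N$ independent letters drawn from the spectrum of $\rho$. Counting strictly decreasing subsequences gives $\Pr[\ell(\lambda)\geq j]\leq\binom Nj/j!$, and hence $\E\,\ell(\lambda)\lesssim\sqrt N$.
\item\label{s:jm} The Jucys--Murphy elements $X_j=\sum_{i<j}(i\;j)$ commute. On the block $\lambda$, every joint eigenvalue of $(X_1,\dots,X_N)$ lists the contents of $\lambda$ in the order of a standard tableau.
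\item\label{s:wt} The weights of $V_\lambda$ are majorized by $\lambda$. Thus, if $A_j$ denotes a Hermitian matrix $A$ acting on copy $j$, then $\sum_jA_j$ has operator norm at most $\|A\|_2\|\lambda\|_2$ on the block $\lambda$.
\item\label{s:kerov} For non-integer $z$, we have $N\tr_{S_\lambda}[(z+X_N)^{-1}]/\dim S_\lambda=z-\kappa_z(\lambda)$, where
\begin{align*}
\kappa_z(\lambda):=z\prod_{\square\in\lambda}\left(1-\frac1{(z+\ct(\square))^2}\right).
\end{align*}
This is Kerov's formula for the Cauchy transform of the cotransition measure.
\end{enumerate}

\subsection{Related Work}

\paragraph{Classical LFHT and clustering.}
\citet{GP24} and \citet{GHP23} treat equal reference budgets. For unequal budgets, \citet{KPS26b} show that the conditions are, up to logarithmic factors, $s_D\geq1/\eps^2$, $s_P\geq\sqrt{n\beta}/\eps^2$, and $s_D(s_Q+s_D)\geq n\beta/\eps^4$, where $\beta=\max\{1,n/\max\{s_P,s_D\}\}$. Their test uses the flattening of \citet{DK16}. Distribution clustering was studied by \citet{KPS26a} with adaptive allocation and by \citet{KPS26b} with non-adaptive allocation. We use their two-stage algorithms and planting reductions.

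\paragraph{Testing and classifying quantum states.}
\citet{BOW19} show that $O(n/\eps^2)$ jointly measured copies of $D$ suffice to decide whether $D$ equals a known state or is $\eps$-far from it. This task is called \emph{certification}, and the rate is optimal \citep{OW15}. Its single-copy complexity is $\Theta(n^{3/2}/\eps^2)$ \citep{BCL20,CHLL22}. \citet{ALL22} show that two parties with classical communication need $\Theta(\max\{1/\delta^2,\sqrt n/\delta\})$ copies to estimate $\tr(PQ)$ to accuracy $\delta$. Classification against unknown references has been analyzed for qubits \citep{GK10,FMG19}, and clustering for single copies of pure states \citep{SMMCB19}. We are not aware of an earlier tight bound for closeness testing or LFHT in our model at constant $\eps$.

\paragraph{Tomography.}
\citet{CLL24} identified the factor $\sqrt t$ gained by measuring $t\leq n^2$ copies at once, and our Lemma~\ref{lem:score} is a Fisher information form of their bound. \citet{PSW25} constructed an unbiased version of Keyl's estimator \citep{Key06}, and \citet{PSTW25} obtained unbiased estimators by purifying the copies into an ancilla of dimension $\ell(\lambda)$. Estimators of this kind have been applied to certification with bounded batch size \citep{WC26}. Our measurement also uses a small purifying ancilla. It differs in weighting the rows of $\lambda$ unequally, so as to estimate a nonlinear function of the state.

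\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
There are constants $n_0$ and $c_0\in(0,1)$ such that the following holds for $n\geq n_0$ and $\eps\in(0,1/100]$. Suppose that either
\begin{align*}
\textnormal{(a)}\ \ s_P=s_Q\geq s_D,\qquad\text{or}\qquad
\textnormal{(b)}\ \ s_P\geq s_Q\ \text{ and }\ s_D\leq c_0n/\eps^2 .
\end{align*}
Then feasibility is characterized by the conditions
\begin{align}\label{eq:region}
s_D\geq\frac1{\eps^2},\qquad s_Qs_D\geq\frac{n^2\alpha(s_Q)}{\eps^4}.
\end{align}
Precisely, every feasible triple satisfies \eqref{eq:region} up to constant factors, and every triple satisfying \eqref{eq:region} becomes feasible after multiplication by $O(\log^3(n/\eps))$. In case \textnormal{(b)}, the conditions are necessary even if $P$ is known to be $I/n$.
\end{theorem}

Case (a) covers equal references that are sampled at least as heavily as the target. Case (b) covers arbitrary references when the target cannot be certified. When $P$ is known, case (b) and certification together describe all feasible pairs $(s_Q,s_D)$.

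\begin{corollary}\label{cor:close}
For the same $n$ and $\eps$, the number of copies of each state needed to distinguish $P=Q$ from $\frac12\|P-Q\|_1\geq\eps$ is
\begin{align*}
\widetilde\Theta\left(\frac{n^{6/5}}{\eps^{8/5}}+\frac n{\eps^2}\right).
\end{align*}
\end{corollary}
\begin{proof}
This is the order of the least $s$ for which $(s,s,s)$ satisfies \eqref{eq:region}. A closeness tester applied to $P$ and $D$ solves LFHT. Conversely, as in \citet{GP24}, run an LFHT protocol a constant number of times, each time taking $D$ to be a uniformly random reference. Each run guesses the choice with probability $1/2$ if $P=Q$, and with probability at least $2/3$ if the states are far.
\end{proof}

A quantum link between the devices therefore saves a factor of about $n^{1/5}$ at constant $\eps$, and at most a polylogarithmic factor when $\eps\leq n^{-1/2}$.

\subsection{Proof Ideas}

For the upper bound, we learn an observable from the references and measure it on single copies of $D$. The obvious choice is an unbiased estimate of $P-Q$. However, a large eigenvalue of a reference causes fluctuations in all $n$ entries of the corresponding row of the estimate, and $D$ may have much of its mass on that eigenvector. Classical flattening would locate the heavy elements and split them. We cannot follow it directly, since we must suppress all eigenvalues above $1/\sqrt{s_Q}$, and in general there are too few copies to learn their eigenvectors.

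We instead estimate $(I+u\rho)^{-1}$ for $u$ up to order $\sqrt{s_Q}$, without locating any eigenvector. This matrix depends almost linearly on the small eigenvalues of $\rho$, and it saturates on the large ones. We show that it is close to the mean of a resolvent of a Jucys--Murphy element. The entries of that resolvent do not commute, but one measurement estimates all of them with little added noise.

For the lower bound, we perturb $I/n$ by a Gaussian matrix and vary the correlation between the perturbations of two sources. The derivative of the acceptance probability is controlled by the inner product of the two score matrices, which is a martingale. A batch of $b$ copies has Fisher information $O(nb)$ in any one direction, but only $O(n^3b/\alpha(b))$ in total over all directions. Applying one of these bounds to each source gives \eqref{eq:region}. Similar martingales appear in the analysis of classical communication protocols by \citet{GSTW23}.

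\section{Upper Bound}\label{sec:ub}

Suppose that \eqref{eq:region} holds. In both cases of Theorem~\ref{thm:main} we then have $s_Q\geq s_D$, and so $s_Q\geq n/\eps^2$. Capping $s_Q$ and $s_D$ at $\lceil n^2/\eps^2\rceil$ preserves all these conditions. After capping, let $s$ and $m$ be $s_Q$ and $s_D$ multiplied by $\lceil C'\log^2(n/\eps)\rceil$, and put $L=\log s$ and $\alpha=\alpha(s)$. For any prescribed constant $C$, a large enough $C'$ gives
\begin{align}\label{eq:budgets}
s\geq CL^2\frac n{\eps^2},\qquad m\geq CL^2\left(\frac\alpha{\eps^2}+\frac{n^2\alpha}{s\eps^4}\right).
\end{align}
For the term $\alpha/\eps^2$, note that $\alpha>1$ implies $s_Q<n^2$, in which case \eqref{eq:region} gives $s_D\geq\alpha/\eps^4$.

\subsection{Our Algorithm}

\subsubsection{Flattening}

The following estimator is our main tool. It is constructed in Appendix~\ref{app:ub}.

\begin{theorem}\label{thm:flat}
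Let $1\leq u\leq\sqrt s/30$. There is a measurement of at most $4s$ copies of an unknown state $\rho$ that outputs a Hermitian matrix $\widehat R_u(\rho)$ such that, for every Hermitian $A$,
\begin{align*}
\E\Big(\tr\big[A\big(\widehat R_u(\rho)-(I+u\rho)^{-1}\big)\big]\Big)^2
\lesssim(\log s)^2\left(\frac us\|A\|_2^2+\frac{u^2}{s^2}\|A\|_1^2\right).
\end{align*}
\end{theorem}

Let $u_0$ be the largest power of two not exceeding $\min\{n,\sqrt s/30\}$, so that $n/u_0\asymp\alpha$. Sums over $u$ range over $\{1,2,4,\dots,u_0\}$.

\begin{framed}
\noindent\textbf{Algorithm 1: LFHT across separate devices}
\begin{enumerate}[itemsep=0pt]
\item Using fresh copies for each term, compute $O=\sum_u\big(\widehat R_u(Q)-\widehat R_u(P)\big)$.
\item Measure the observable $O$ on each of $m$ fresh copies of $P$, of $Q$, and of $D$. Let $\mu_P,\mu_Q,\mu_D$ be the three averages.
\item Return $D=P$ if $|\mu_D-\mu_P|<|\mu_D-\mu_Q|$, and $D=Q$ otherwise.
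\end{enumerate}
\end{framed}

The algorithm uses $O(Ls)$ copies of each reference and $m$ copies of the target.

\subsubsection{Signal, Variance, and Correctness}

Let $\Delta=P-Q$. Define the ideal observable and its signal by
\begin{align*}
\bar O=\sum_u\big((I+uQ)^{-1}-(I+uP)^{-1}\big),\qquad\Gamma=\tr(\Delta\bar O).
\end{align*}

\begin{lemma}\label{lem:signal}
We have $\|\Delta\|_2^2\leq4\Gamma$, $\ \|\Delta\|_1^2\leq24\Gamma n/u_0$, and $\tr((P+Q)\bar O^2)\lesssim L\Gamma$.
\end{lemma}
\begin{proof}
Take orthonormal eigenbases $Pe_x=p_xe_x$ and $Qf_y=q_yf_y$, and write $B_{xy}=\langle e_x,Bf_y\rangle$ for a matrix $B$. The resolvent identity gives
\begin{align*}
\bar O_{xy}=\gamma_{xy}\Delta_{xy},\qquad
\gamma_{xy}:=\sum_u\frac u{(1+up_x)(1+uq_y)},\qquad
\Gamma=\sum_{x,y}\gamma_{xy}|\Delta_{xy}|^2 .
\end{align*}
The term $u=1$ shows that $\gamma_{xy}\geq1/4$, which is the first claim. The largest $u$ with $u\max\{p_x,q_y\}\leq1$ shows that $1/\gamma_{xy}\leq8(p_x+q_y+1/u_0)$. For every unitary $U$, Cauchy--Schwarz then gives
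\begin{align*}
|\tr(U^\dagger\Delta)|^2\leq8\Gamma\sum_{x,y}|U_{xy}|^2\Big(p_x+q_y+\frac1{u_0}\Big)=8\Gamma\Big(2+\frac n{u_0}\Big),
\end{align*}
which proves the second claim. Finally, $\tr((P+Q)\bar O^2)=\sum_{x,y}(p_x+q_y)\gamma_{xy}^2|\Delta_{xy}|^2$, and each $u$ contributes at most one to $(p_x+q_y)\gamma_{xy}$.
\end{proof}

In particular, $\Gamma\gtrsim\eps^2/\alpha$. Let $\mathcal E=O-\bar O$. By Minkowski's inequality and a geometric sum over $u$, Theorem~\ref{thm:flat} gives
\begin{align}\label{eq:err}
\E\big(\tr A\mathcal E\big)^2\lesssim L^2\left(\frac{u_0}s\|A\|_2^2+\frac{u_0^2}{s^2}\|A\|_1^2\right).
\end{align}
Taking $A=\Delta$, and using Lemma~\ref{lem:signal} and \eqref{eq:budgets}, we obtain
\begin{align*}
\frac{\E(\tr\Delta\mathcal E)^2}{\Gamma^2}\lesssim\frac{L^2u_0}{s\Gamma}\Big(1+\frac ns\Big)\lesssim\frac{L^2n}{s\eps^2}\leq\frac1C .
\end{align*}
Taking $A$ of rank at most two in \eqref{eq:err} shows that every entry of $\mathcal E$, in any fixed orthonormal basis, has second moment $O(L^2u_0/s)$. Hence $\E\tr((P+Q)\mathcal E^2)\lesssim L^2nu_0/s$. For each $\rho\in\{P,Q,D\}$, it follows that
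\begin{align*}
\frac{\E(\mu_\rho-\tr\rho O)^2}{\Gamma^2}\leq\frac{\E\tr(\rho O^2)}{m\Gamma^2}
\lesssim\frac{L\Gamma+L^2nu_0/s}{m\Gamma^2}
\lesssim\frac{L^2}m\left(\frac\alpha{\eps^2}+\frac{n^2\alpha}{s\eps^4}\right)\leq\frac1C .
\end{align*}
For large $C$, Markov's inequality shows that with probability at least $2/3$ we have $\tr(\Delta O)\geq\Gamma/2$ and $|\mu_\rho-\tr\rho O|\leq\Gamma/10$ for all three sources. Then $\mu_D$ is within $\Gamma/5$ of the correct reference average, and at least $3\Gamma/10$ from the other. This proves the upper bound in Theorem~\ref{thm:main}.

\section{Lower Bound}\label{sec:lb}

The condition $s_D\gtrsim1/\eps^2$ is necessary even for known states. Indeed, if $P=I/n$ and $Q$ is diagonal with entries $(1\pm O(\eps))/n$, the task is a classical test between two distributions at Kullback--Leibler divergence $O(\eps^2)$. It remains to prove the second condition in \eqref{eq:region}.

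\paragraph{Construction.}
Let $B_1,\dots,B_{n^2-1}$ be an orthonormal basis of the traceless Hermitian matrices. For a standard Gaussian vector $g$, let $H=n^{-1/2}\sum_jg_jB_j$. This is a traceless GUE matrix, so $\Pr[\|H\|_\infty\geq3]\leq e^{-\Omega(n)}$. Let $\chi(H)\in[0,1]$ be a smooth even function that equals $1$ when $\|H\|_\infty\leq3$, vanishes when $\|H\|_\infty\geq4$, and is $O(1)$-Lipschitz in the Frobenius norm. One is obtained by mollifying a piecewise linear function of $\|H\|_\infty$. Set
\begin{align*}
\delta=12\eps,\qquad\rho(g)=\frac{I+\delta\chi(H)H}n .
\end{align*}
This is always a state, with eigenvalues in $[\frac1{2n},\frac3{2n}]$.

Let $g'$ be an independent copy of $g$, with matrix $H'$. With probability $1-o(1)$ as $n\to\infty$, both matrices have operator norm below $3$, $\|H\|_2^2\geq n/2$, and $\|H-H'\|_2^2\geq n$. Since $\|B\|_1\geq\|B\|_2^2/\|B\|_\infty$, the state $\rho(g)$ is then $\eps$-far from both $I/n$ and $\rho(g')$.

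For a POVM $\{M_y\}$ on $b$ copies of $\rho$, the \emph{score} of the outcome $y$ is the traceless Hermitian matrix $Y$ such that
\begin{align*}
\tr(AY)=\frac{d}{dt}\log\tr\big[M_y(\rho+tA)^{\otimes b}\big]\Big|_{t=0}
\end{align*}
for all traceless Hermitian $A$. For continuous outcomes, $M_y$ denotes a density. The next lemma is proved in Appendix~\ref{app:lb}.

\begin{lemma}\label{lem:score}
If $\rho$ has eigenvalues in $[\frac1{2n},\frac3{2n}]$, then for every POVM on $b$ copies and every traceless Hermitian $A$,
\begin{align*}
\E Y=0,\qquad\E(\tr AY)^2\leq2nb\|A\|_2^2,\qquad\E\|Y\|_2^2\lesssim\frac{n^3b}{\alpha(b)}.
\end{align*}
\end{lemma}

We use it to bound the ability of a protocol to notice that two sources share a perturbation.

\begin{lemma}\label{lem:decouple}
Consider a protocol with budgets $a$ and $b$ for two of its sources, whose other sources are independent of $g,g'$. Its acceptance probabilities when the two sources are $(\rho(g),\rho(g))$ and $(\rho(g),\rho(g'))$, averaged over $g,g'$, differ by
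\begin{align*}
O\left(\sqrt{\frac{ab\,\eps^4}{n^2\alpha(\max\{a,b\})}}\right).
\end{align*}
\end{lemma}
\begin{proof}
Write $\alpha=\alpha(\max\{a,b\})$. First fix all the states, with the two sources equal to $\rho(g)$ and $\rho(\tilde g)$. Let $U_t,U'_t$ be the sums of the scores of the measurements made on the two sources up to step $t$, and let $U,U'$ be their final values. Let $a_t,b_t$ be the numbers of copies taken from these sources at step $t$, which are determined by the past. By Lemma~\ref{lem:score}, $U_t$ and $U'_t$ are martingales. Since $\alpha(\cdot)$ is nonincreasing,
\begin{align}\label{eq:U}
\E\|U\|_2^2\lesssim n^3a/\alpha,\qquad\E\|U'\|_2^2\lesssim n^3b/\alpha .
\end{align}
At most one of the two changes in any step, so $\tr(U_tU'_t)$ is also a martingale. Summing its conditional variances gives
\begin{align}\label{eq:UU}
\E(\tr UU')^2
\leq2n\,\E\sum_t\big(b_t\|U_{t-1}\|_2^2+a_t\|U'_{t-1}\|_2^2\big)
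\leq2n\big(b\,\E\|U\|_2^2+a\,\E\|U'\|_2^2\big)
\lesssim\frac{n^4ab}\alpha .
\end{align}
The second inequality holds because $\|U_{t-1}\|_2^2$ is at most the conditional expectation of $\|U\|_2^2$ given the past, and likewise for $U'$.

Let $\Phi(g,\tilde g)$ be the acceptance probability, which is smooth with bounded derivatives. Now let $g,\tilde g$ be standard Gaussian vectors with coordinatewise correlation $\theta\in[0,1]$. Gaussian integration by parts gives
\begin{align*}
\frac d{d\theta}\E\,\Phi(g,\tilde g)=\E\,\Psi(g,\tilde g),\qquad\Psi:=\sum_j\frac{\partial^2\Phi}{\partial g_j\,\partial\tilde g_j}.
\end{align*}
The probability of a transcript is a product with one factor for each source. When both Gaussian matrices have operator norm below $3$, we have $\partial\rho/\partial g_j=\delta n^{-3/2}B_j$, and so \eqref{eq:UU} gives
\begin{align*}
|\Psi|=\frac{\delta^2}{n^3}\Big|\E\big[\mathbf 1\{\text{accept}\}\tr UU'\big]\Big|\lesssim\delta^2\sqrt{\frac{ab}{n^2\alpha}} .
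\end{align*}
In general, the derivative of $H\mapsto\chi(H)H$ has norm $O(\sqrt n)$, so \eqref{eq:U} gives $|\Psi|\lesssim\delta^2n\sqrt{ab/\alpha}$. This is larger by a factor $n^2$, and is needed only with probability $e^{-\Omega(n)}$. Integrating over $\theta$ proves the lemma.
\end{proof}

\paragraph{Case (a).}
Draw $P$ and $Q$ independently from the construction. For large $n$, a correct protocol distinguishes $D=P$ from $D=Q$ with average advantage at least $1/4$. It therefore distinguishes one of these cases, with advantage at least $1/8$, from the case where $D$ is a third independent draw. Lemma~\ref{lem:decouple} gives $s_Qs_D\gtrsim n^2\alpha(s_Q)/\eps^4$.

\paragraph{Case (b).}
Take $P=I/n$ and $Q=\rho(g)$. Let $\Omega=\E\,\rho(g')^{\otimes s_D}$ and $t=s_D\delta^2/n^2\leq144c_0/n$. By Cauchy--Schwarz,
\begin{align*}
1+\big\|\Omega-(I/n)^{\otimes s_D}\big\|_1^2
&\leq n^{s_D}\tr\Omega^2
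=\E\Big(1+\frac{\delta^2}{n^2}\chi(H)\chi(H')\langle g,g'\rangle\Big)^{s_D}\\
&\leq\E\cosh\big(t\langle g,g'\rangle\big)=(1-t^2)^{-(n^2-1)/2},
\end{align*}
where the second inequality uses $1+x\leq e^x$ and the symmetry $g\mapsto-g$. For small $c_0$, replacing $D=I/n$ by $D=\rho(g')$ thus changes the acceptance probability by at most $1/8$. A correct protocol must then distinguish $D=\rho(g)$ from $D=\rho(g')$ with advantage at least $1/8$. Lemma~\ref{lem:decouple} gives $s_Qs_D\gtrsim n^2\alpha(\max\{s_Q,s_D\})/\eps^4$. For small $c_0$ this forces $s_Q\geq s_D$, which completes the proof of Theorem~\ref{thm:main}.

\section{Application: Clustering Quantum Devices}\label{sec:clustering}

\begin{framed}
\noindent\textbf{Device 2-Clustering with One Known State}
\begin{description}[itemsep=0pt]
\item[Input:] A description of a state $P$, access to $k$ sources as in Section~\ref{sec:setup}, and parameters $\eps$ and $1\leq r\leq k/2$.
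\item[Promise:] Exactly $r$ sources emit an unknown state $Q$ with $\frac12\|P-Q\|_1\geq\eps$, and the others emit $P$.
\item[Goal:] Output the set of sources that emit $Q$, with probability at least $2/3$.
\end{description}
\end{framed}

Let $T_{\mathrm a}$ be the least total number of copies that suffices for every $P$. Let $T_{\mathrm{na}}$ be the same quantity when the number of copies from each source must be fixed, possibly at random, before any measurement. In both cases the measurements themselves may be chosen adaptively. Define
\begin{align*}
M(t):=\frac1{\eps^2}+\min\left\{\frac n{\eps^2},\ \frac n{t^{1/2}\eps^2}+\frac{n^{6/5}}{t^{3/5}\eps^{8/5}}\right\}.
\end{align*}

\begin{theorem}\label{thm:cluster}
For $k\geq10$, $n\geq n_0$, and $\eps\in(0,1/100]$,
\begin{align*}
T_{\mathrm{na}}=\widetilde\Theta\big(kM(r)\big),\qquad
T_{\mathrm a}=\widetilde\Theta\left(kM(k)+\frac{kn}{r\eps^2}\right).
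\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:cluster}. Algorithm~1 turns the reference copies into classical data, so the same copies serve for classifying every device.

\paragraph{Adaptivity gap.}
Since $M(r)\leq2n/\eps^2$ and $M(r)\leq(k/r)^{3/5}M(k)$, we have
\begin{align*}
T_{\mathrm{na}}/T_{\mathrm a}=\widetilde O\big(\min\{r,(k/r)^{3/5}\}\big)=\widetilde O(k^{3/8}).
\end{align*}
This is attained for constant $\eps$, $n\asymp k^{9/8}$, and $r\asymp k^{3/8}$, where $T_{\mathrm{na}}=\widetilde\Theta(k^{17/8})$ and $T_{\mathrm a}=\widetilde\Theta(k^{7/4})$.

\section{Conclusion}

We determined the tradeoff between reference and target copies for LFHT across separate quantum devices. It yields the exponent $6/5$ for closeness testing and the adaptivity gap $k^{3/8}$ for clustering. Two questions remain open. First, our lower bound does not cover protocols that retain a partially measured quantum state between rounds of communication. Second, with both references unknown, we have not characterized the triples outside cases (a) and (b), which include closeness testing with unequal budgets.

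\begin{thebibliography}{99}\small
\bibitem[Anshu et al.(2022)]{ALL22} A.~Anshu, Z.~Landau, and Y.~Liu. Distributed quantum inner product estimation. \emph{STOC}, 2022.
\bibitem[B\u{a}descu et al.(2019)]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. \emph{STOC}, 2019.
\bibitem[Bubeck et al.(2020)]{BCL20} S.~Bubeck, S.~Chen, and J.~Li. Entanglement is necessary for optimal quantum property testing. \emph{FOCS}, 2020.
\bibitem[Chen et al.(2022)]{CHLL22} S.~Chen, B.~Huang, J.~Li, and A.~Liu. Tight bounds for quantum state certification with incoherent measurements. \emph{FOCS}, 2022.
\bibitem[Chen et al.(2024)]{CLL24} S.~Chen, J.~Li, and A.~Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. \emph{STOC}, 2024.
\bibitem[De Palma et al.(2025)]{DFMO25} G.~De Palma, M.~Fanizza, C.~Mowry, and R.~O'Donnell. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147, 2025.
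\bibitem[Diakonikolas and Kane(2016)]{DK16} I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[Elben et al.(2020)]{Elb20} A.~Elben et al. Cross-platform verification of intermediate scale quantum devices. \emph{Phys. Rev. Lett.}, 124, 2020.
\bibitem[Fanizza et al.(2019)]{FMG19} M.~Fanizza, A.~Mari, and V.~Giovannetti. Optimal universal learning machines for quantum state discrimination. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem[Gerber et al.(2023)]{GHP23} P.~R. Gerber, Y.~Han, and Y.~Polyanskiy. Minimax optimal testing by classification. \emph{COLT}, 2023.
\bibitem[Gerber and Polyanskiy(2024)]{GP24} P.~R. Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem[Girish et al.(2023)]{GSTW23} U.~Girish, M.~Sinha, A.~Tal, and K.~Wu. Fourier growth of communication protocols for XOR functions. \emph{FOCS}, 2023.
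\bibitem[Gu\c{t}\u{a} and Kot{\l}owski(2010)]{GK10} M.~Gu\c{t}\u{a} and W.~Kot{\l}owski. Quantum learning: asymptotically optimal classification of qubit states. \emph{New J. Phys.}, 12, 2010.
\bibitem[Howe(1989)]{How89} R.~Howe. Remarks on classical invariant theory. \emph{Trans. Amer. Math. Soc.}, 313, 1989.
\bibitem[Kerov(2000)]{Ker00} S.~Kerov. Anisotropic Young diagrams and Jack symmetric functions. \emph{Funct. Anal. Appl.}, 34, 2000.
\bibitem[Keyl(2006)]{Key06} M.~Keyl. Quantum state estimation and large deviations. \emph{Rev. Math. Phys.}, 18, 2006.
\bibitem[Kumar et al.(2026a)]{KPS26a} G.~Kumar, Y.~Pote, and J.~Scarlett. A distribution testing approach to clustering distributions. \emph{COLT}, 2026. arXiv:2512.08376.
\bibitem[Kumar et al.(2026b)]{KPS26b} G.~Kumar, Y.~Pote, and J.~Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798, 2026.
\bibitem[O'Donnell and Wright(2015)]{OW15} R.~O'Donnell and J.~Wright. Quantum spectrum testing. \emph{STOC}, 2015.
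\bibitem[Okounkov and Vershik(1996)]{OV96} A.~Okounkov and A.~Vershik. A new approach to representation theory of symmetric groups. \emph{Selecta Math.}, 2, 1996.
\bibitem[Pelecanos et al.(2025a)]{PSW25} A.~Pelecanos, J.~Spilecki, and J.~Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.
\bibitem[Pelecanos et al.(2025b)]{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem[Sent\'is et al.(2019)]{SMMCB19} G.~Sent\'is, A.~Monr\`as, R.~Mu\~noz-Tapia, J.~Calsamiglia, and E.~Bagan. Unsupervised classification of quantum data. arXiv:1903.01391, 2019.
\bibitem[Wadhwa and Chen(2026)]{WC26} C.~Wadhwa and S.~Chen. Optimal quantum state testing even with limited entanglement. Preprint, 2026.
\end{thebibliography}

\appendix

\section{Proofs for the Upper Bound}\label{app:ub}

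This appendix proves Theorem~\ref{thm:flat}. Set $z_0=s/u\in[30\sqrt s,s]$, $h=\lceil5\sqrt s\rceil$, and $L=\log s$. We work with $N\sim\Poi(s)$ copies, and call a diagram \emph{typical} if it has at most $2s$ boxes and at most $h$ rows. By \ref{s:rsk}, the measured diagram is atypical with probability at most $e^{-s/3}+s^h/(h!)^2\leq e^{-\sqrt s}$. In that event the estimator outputs zero, and it takes no copies if $N>2s$.

Until Section~\ref{app:calib}, fix a number $z\in(\mathbb Z+\frac12)\cap[z_0,2z_0]$ and a Hermitian matrix $A$, and put
\begin{align*}
\V:=\frac{\|A\|_2^2}z+\frac{\|A\|_1^2}{z^2}.
\end{align*}

\subsection{A Poincar\'e Inequality}

For a sequence $B$ of operators $B_N$ on $N$ copies, write $\langle B\rangle=\sum_N\poi_s(N)\tr(\rho^{\otimes N}B_N)$ and $\Var B=\langle B^2\rangle-\langle B\rangle^2$. For operators on $N$ copies and one further register, define $\langle\cdot\rangle_+$ in the same way, with $\rho^{\otimes(N+1)}$ in place of $\rho^{\otimes N}$. The following is a Poisson form of the quantum Efron--Stein inequality of \citet{DFMO25}.

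\begin{lemma}\label{lem:poincare}
If the $B_N$ are Hermitian and permutation-invariant, with polynomially growing norms, then $\Var B\leq s\langle(\nabla B)^2\rangle_+$, where $\nabla B=B_{N+1}-B_N\otimes I$.
\end{lemma}
\begin{proof}
For $t\in[0,s]$, let $B^t_N=\sum_j\poi_{s-t}(j)\tr_{N+1,\dots,N+j}[(I\otimes\rho^{\otimes j})B_{N+j}]$. Let $f(t)$ be the mean of $(B^t)^2$ with $\Poi(t)$ copies. Then $f(0)=\langle B\rangle^2$, $f(s)=\langle B^2\rangle$, and $\partial_tB_N^t=-\tr_{N+1}[(I\otimes\rho)\nabla B^t]$. Hence $f'(t)$ is the mean, with $\Poi(t)+1$ copies, of
\begin{align*}
(B^t_{N+1})^2-(B^t_N)^2-B^t_N\nabla B^t-(\nabla B^t)B^t_N=(\nabla B^t)^2 .
\end{align*}
By permutation invariance, $\nabla B^t$ is obtained from $\nabla B$ by averaging out $\Poi(s-t)$ copies. This averaging is a unital completely positive map, so the Kadison--Schwarz inequality gives $f'(t)\leq\langle(\nabla B)^2\rangle_+$.
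\end{proof}

\subsection{The Jucys--Murphy Resolvent}\label{app:jm}

Adjoin a register $a\cong\C^n$ to the $N$ copies, and define
\begin{align*}
X_a=\sum_{j\leq N}(j\;a),\qquad R_a=(z+X_a)^{-1},\qquad T_N=\tr_a(A_aR_a).
\end{align*}
The operator $T_N$ is Hermitian and permutation-invariant. Let $\bar R$ be the $n\times n$ matrix with $\langle T\rangle=\tr(A\bar R)$ for all $A$. By unitary covariance, $\bar R$ commutes with $\rho$.

Adjoin a second register $b$, define $X_b$ and $R_b$ in the same way, and let $F$ swap $a$ and $b$. Then $R'=(z+X_b+F)^{-1}$ is the resolvent for $b$ when $a$ is counted as copy $N+1$. By \ref{s:jm}, it commutes with $R_a$. The resolvent identity gives
\begin{align*}
R_b-R'=R'FR_b=R_aR'F,\qquad\text{and hence}\qquad R'F=R_bF-R_aR' .
\end{align*}
Define $K=\tr_b(A_bR'F)$, an operator on the $N$ copies and $a$. Since $\tr_b(A_bR_bF)=A_aR_a$, these identities yield
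\begin{align}\label{eq:K}
\nabla T=-R_aK,\qquad K=A_aR_a-R_aT_{N+1}.
\end{align}

All these operators preserve the diagram of the first $N$ copies. When that diagram is typical, \ref{s:jm} gives $X_a\succeq-h$ and $X_b+F\succeq-h-1$. Therefore
\begin{align}\label{eq:typ}
0\prec R_a,R'\preceq\frac2z,\qquad\|T_N\|_\infty,\|T_{N+1}\|_\infty\leq\frac{2\|A\|_1}z,\qquad0.99z\leq\kappa_z\leq z .
\end{align}
On every diagram, the resolvents have norm at most $2$ because $z$ is a half-integer, and $|\kappa_z|\leq z+2N$ by \ref{s:kerov}. Atypical diagrams thus change each expectation below by $O(s^{-10})$ times the relevant power of $\|A\|_1$. This is absorbed by the stated bounds, and we omit it.

\begin{lemma}\label{lem:jm}
With $\bar\kappa_z=\langle\kappa_z\rangle$, the following hold:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item $\Var\kappa_z\lesssim1$;
\item $\|\bar R(\bar\kappa_z+s\rho)-I\|_\infty\lesssim1/z$;
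\item $s\langle K^\dagger K\rangle_+\lesssim\V$ and $z^2\Var T\lesssim\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), \ref{s:jm} gives $\nabla\kappa_z=-\kappa_zR_a^2$, which has norm at most $4/z$. Lemma~\ref{lem:poincare} gives $\Var\kappa_z\lesssim s/z^2\leq1$.

For (ii), multiply the identity $I=zR_b+R_bX_b$ by $\rho^{\otimes N}\otimes A_b$, take the trace, and average over $N$. The $N$ transpositions in $X_b$ contribute equally, and $N\poi_s(N)=s\poi_s(N-1)$. Hence
\begin{align*}
\tr A=z\langle T\rangle+s\langle K\rangle_+
=z\langle T\rangle+s\tr(A\bar R\rho)-s\langle R_aT_{N+1}\rangle_+ .
\end{align*}
Shifting the index back, we have
\begin{align*}
s\langle R_aT_{N+1}\rangle_+=\sum_N\poi_s(N)\,N\tr\big[\rho^{\otimes N}(z+X_N)^{-1}T_N\big]=\langle(z-\kappa_z)T\rangle .
\end{align*}
The last step is \ref{s:kerov}, since $\rho^{\otimes N}$ and $T_N$ act on $V_\lambda$ while $X_N$ acts on $S_\lambda$. We obtain the exact equation $\tr A=\langle\kappa_zT\rangle+s\tr(A\bar R\rho)$. By (i) and \eqref{eq:typ},
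\begin{align*}
\big|\tr\big[A\big(I-\bar R(\bar\kappa_z+s\rho)\big)\big]\big|=|\langle(\kappa_z-\bar\kappa_z)T\rangle|\lesssim\|A\|_1/z .
\end{align*}
This holds for all Hermitian $A$, which proves (ii). In particular, $\|s\rho\bar R\|_\infty\lesssim1$.

For (iii), note that $R_a$ commutes with $\rho^{\otimes(N+1)}$ and that $R_a^2\preceq\frac2zR_a$. Hence
\begin{align*}
s\langle R_aA_a^2R_a\rangle_+\leq\frac{2s}z\tr(A^2\rho\bar R)\lesssim\frac{\|A\|_2^2}z .
\end{align*}
The other term of $K$ in \eqref{eq:K} satisfies $s\|R_aT_{N+1}\|_\infty^2\leq16s\|A\|_1^2/z^4\leq\|A\|_1^2/z^2$. This proves the first bound. The second follows from Lemma~\ref{lem:poincare}, since $(\nabla T)^2=K^\dagger R_a^2K\preceq4K^\dagger K/z^2$.
\end{proof}

\subsection{The Measurement}

The observables $T$ for different $A$ need not commute. We now give one measurement, independent of $A$, that estimates all of them.

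\begin{lemma}\label{lem:measure}
There is a measurement of the $N$ copies whose output $\widetilde R$ satisfies $z^2\,\E\big(\tr[A(\widetilde R-\bar R)]\big)^2\lesssim L^2\V$ for every Hermitian $A$.
\end{lemma}

\paragraph{Construction.}
Let $\F=\bigoplus_N\mathrm{Sym}^N(\C^n\otimes\C^h)$ be the bosonic Fock space, with annihilation operators $c_{xi}$ for $x\in[n]$ and $i\in[h]$. We call $i$ the color. The operators of Section~\ref{app:jm} act through the factors $\C^n$, so they commute with the color generators $J_{ij}=\sum_xc_{xi}^\dagger c_{xj}$. By Howe duality \citep{How89}, $\F=\bigoplus_{\ell(\lambda)\leq\min\{n,h\}}V_\lambda\otimes V^{(h)}_\lambda$, where $V_\lambda^{(h)}$ is the irreducible representation of $U(h)$ with highest weight $\lambda$.

We measure $\lambda$. If it is typical, we discard $S_\lambda$ and attach the highest weight vector of $V^{(h)}_\lambda$. The result is a mixture of unit vectors in
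\begin{align*}
\F_\lambda=\{\psi\in\F:\ J_{ii}\psi=\lambda_i\psi\text{ for all }i,\ \ J_{ij}\psi=0\text{ for all }i<j\}.
\end{align*}
Tracing out the colors gives a permutation-invariant state with the original $V_\lambda$ part. This is exactly $\rho^{\otimes N}$ conditioned on $\lambda$.

We then apply heterodyne (coherent state) measurement to every mode. The outcome is a matrix $Z\in\C^{n\times h}$ with columns $Z_i$. On a vector $\psi$, it satisfies $\E[p(Z)\overline{q(Z)}]=\langle\psi,p(c)q(c)^\dagger\psi\rangle$ for all polynomials $p,q$. Define weights $w_h,\dots,w_1$ recursively by
\begin{align}\label{eq:w}
w_j(z+\lambda_j+1-j)+\sum_{i>j}w_i=1,
\end{align}
and output
\begin{align*}
\widetilde R=\frac1{z-h}\Big(I-\sum_iw_iZ_iZ_i^\dagger\Big).
\end{align*}
Explicitly, $w_j=d_j^{-1}\prod_{i>j}(1-d_i^{-1})$ with $d_j=z+\lambda_j+1-j$. Thus $0<w_1\leq\dots\leq w_h$ and $w_j\leq2/(z+\lambda_j)$.

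Define $C_i:\F\to\F\otimes\C^n$ by $C_i\psi=\sum_xc_{xi}\psi\otimes e_x$, where the new factor plays the role of the register $a$. On $N$ particles, $C_i$ is $\sqrt N$ times the contraction of the last color with $e_i$. The commutation relations give
\begin{align}\label{eq:ccr}
C_i^\dagger C_j=J_{ij},\qquad\sum_iC_iC_i^\dagger=h+X_a,\qquad
J_{ij}C_j^\dagger=C_j^\dagger J_{ij}+C_i^\dagger,\qquad C_iJ_{ij}=J_{ij}C_i+C_j .
\end{align}
The next lemma shows that the weights compensate for the long rows of $\lambda$.

\begin{lemma}\label{lem:rows}
Let $\psi\in\F_\lambda$ be a unit vector, with $\lambda$ typical. If $\varphi$ is one of $\psi\otimes v$, $A_aC_i\psi$, or $KC_i\psi$, then $\sum_jw_j\|C_j^\dagger\varphi\|^2\lesssim L\|\varphi\|^2$. Consequently,
\begin{align}\label{eq:rows}
\sum_jw_j\big(\|A\|_2^2+\|A_aC_j\psi\|^2\big)\lesssim L\|A\|_2^2 .
\end{align}
\end{lemma}
\begin{proof}
Fix $t\in[h]$, and consider the unitary group of the colors $t,\dots,h$. For this group, $\psi$ is a highest weight vector of weight $(\lambda_t,\dots,\lambda_h)$. The map $C_i$ preserves this diagram if $i<t$, and removes one box from it otherwise. Both $A_a$ and $K$ commute with the group. Hence $\varphi$ lies in components whose first row has length at most $\lambda_t$. Now apply Howe duality and the second identity in \eqref{eq:ccr} to the Fock space of these colors. By \ref{s:jm}, the eigenvalues of the corresponding operator $X_a$ are contents of addable boxes, which are at most $\lambda_t$. Therefore
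\begin{align*}
\sum_{j\geq t}\|C_j^\dagger\varphi\|^2\leq(h+\lambda_t)\|\varphi\|^2\leq(z+\lambda_t)\|\varphi\|^2 .
\end{align*}
Group the rows by the dyadic interval containing $z+\lambda_j$. There are $O(L)$ groups, and since $w_j\leq2/(z+\lambda_j)$, each contributes at most $4\|\varphi\|^2$. For \eqref{eq:rows}, use $\|C_j^\dagger(\psi\otimes v)\|^2=1+\|(I\otimes v^\dagger)C_j\psi\|^2$ for unit vectors $v$. Then sum over an eigenbasis of $A$, weighted by the squared eigenvalues.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Fix a typical $\lambda$ and a unit vector $\psi\in\F_\lambda$. Define
\begin{align*}
\xi=\sum_iw_iZ_i^\dagger AZ_i,\qquad W=\sum_iw_iC_iC_i^\dagger,\qquad
\Xi=\tr_a(A_aW)=\sum_iw_i\big(\tr A+C_i^\dagger A_aC_i\big).
\end{align*}
Let $\mu=\tr A-(z-h)\langle T\rangle$. Since $\tr[A(\widetilde R-\bar R)]=(\mu-\xi)/(z-h)$, it suffices to show that $\E(\xi-\mu)^2\lesssim L^2\V$.

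\emph{Heterodyne noise.}
In an eigenbasis of $A$, the variable $\xi$ is a linear combination of the $|Z_{xi}|^2$. For a mode with number operator $\nu$, the first two moments of $|Z_{xi}|^2$ are the means of $\nu+1$ and $(\nu+1)^2+(\nu+1)$. Distinct modes commute, so
\begin{align}\label{eq:het}
\E\big[(\xi-\mu)^2\mid\psi\big]=\|(\Xi-\mu)\psi\|^2+\sum_iw_i^2\big(\|A\|_2^2+\|A_aC_i\psi\|^2\big).
\end{align}
By \eqref{eq:rows} and $w_i\leq2/z$, the last sum is $O(L\V)$.

\emph{Relation to the resolvent.}
By \eqref{eq:ccr}, $(h+X_a)W=\sum_{i,j}w_jC_iJ_{ij}C_j^\dagger$. On $\F_\lambda\otimes\C^n$, we have
\begin{align*}
C_iJ_{ij}C_j^\dagger=\begin{cases}
C_iC_i^\dagger&\text{if }i<j,\\
(\lambda_j+1)C_jC_j^\dagger&\text{if }i=j,\\
C_jC_j^\dagger+J_{ij}C_iC_j^\dagger&\text{if }i>j.
\end{cases}
\end{align*}
After we add $(z-h)W$, the coefficient of $C_jC_j^\dagger$ is the left side of \eqref{eq:w}, which equals one. Thus $(z+X_a)W=h+X_a+\sum_{i>j}w_jJ_{ij}C_iC_j^\dagger$ on this subspace. Multiplying by $R_a$ gives
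\begin{align}\label{eq:W}
W=I-(z-h)R_a+\sum_{i>j}w_jJ_{ij}R_aC_iC_j^\dagger\qquad\text{on }\F_\lambda\otimes\C^n .
\end{align}
For $i\neq j$, we claim that $\tr_a(A_aR_aC_iC_j^\dagger)=C_j^\dagger KC_i$. To see this, rename the traced register $b$. Since $c_{xi}$ and $c_{yj}^\dagger$ commute, the operator $C_iC_j^\dagger$ on $b$ equals $C_j^\dagger FC_i$, where the latter two maps use a new register $a$. Also, $X_bC_j^\dagger=C_j^\dagger(X_b+F)$, so $R_bC_j^\dagger=C_j^\dagger R'$. The claim follows from the definition of $K$. Hence \eqref{eq:W} gives
\begin{align}\label{eq:split}
(\Xi-\mu)\psi=-(z-h)(T_N-\langle T\rangle)\psi+\eta,\qquad
\eta:=\sum_{i>j}w_jJ_{ij}C_j^\dagger KC_i\psi .
\end{align}
Averaged over $N$, $\lambda$, and $\psi$, the squared norm of the first term is at most $z^2\Var T\lesssim\V$.

\emph{The remainder.}
For $i>j$, the adjoint $J_{ji}$ of $J_{ij}$ annihilates $\F_\lambda$. So $\eta$ is orthogonal to $\F_\lambda$, which contains both $\psi$ and $T_N\psi$. Moreover, $J_{ji}\Xi\psi=[J_{ji},\Xi]\psi=(w_i-w_j)C_j^\dagger A_aC_i\psi$. Therefore
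\begin{align*}
\|\eta\|^2=\langle\Xi\psi,\eta\rangle=\sum_{i>j}w_j(w_i-w_j)\big\langle C_j^\dagger A_aC_i\psi,\ C_j^\dagger KC_i\psi\big\rangle .
\end{align*}
Using $0\leq w_i-w_j\leq w_i\leq2/z$, Cauchy--Schwarz, and Lemma~\ref{lem:rows}, we get
\begin{align*}
\|\eta\|^2\lesssim L\Big(\sum_iw_i\|A_aC_i\psi\|^2\Big)^{1/2}\Big(\sum_iw_i\|KC_i\psi\|^2\Big)^{1/2}
\lesssim L^{3/2}\frac{\|A\|_2}{\sqrt z}\Big(\sum_i\|KC_i\psi\|^2\Big)^{1/2}.
\end{align*}
The last sum equals $N\langle\psi,K^\dagger K\psi\rangle$, where the last particle serves as the register $a$. Its average is at most $s\langle K^\dagger K\rangle_+$, which is $O(\V)$ by Lemma~\ref{lem:jm}. Jensen's inequality gives $\E\|\eta\|^2\lesssim L^{3/2}\V$. Together with \eqref{eq:het} and \eqref{eq:split}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:calib}

We have $(I+u\rho)^{-1}=z_0(z_0+s\rho)^{-1}$. Since $\bar\kappa_z\asymp z\asymp z_0$, Lemma~\ref{lem:jm}(ii) and the resolvent identity give
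\begin{align}\label{eq:bias}
\big\|z_0\bar R-(I+u\rho)^{-1}\big\|_\infty\lesssim\frac{1+|\bar\kappa_z-z_0|}{z_0}.
\end{align}
It remains to choose $z$ so that $\bar\kappa_z$ is close to $z_0$. We use a preliminary batch of $\Poi(s)$ copies, and measure only its diagram $\lambda'$. If $\lambda'$ is typical, let $\hat z$ be the least half-integer $z\geq z_0$ with $\kappa_z(\lambda')\geq z_0$.

For a typical diagram and real $z\geq z_0$, we have $0.99z\leq\kappa_z\leq z$ and
\begin{align*}
\frac{d\kappa_z}{dz}=\frac{\kappa_z}z+\kappa_z\sum_\square\frac2{(z+\ct(\square))((z+\ct(\square))^2-1)}\in\Big[\frac12,2\Big].
\end{align*}
Hence $\hat z\leq2z_0$ and $|\kappa_{\hat z}(\lambda')-z_0|\leq2$. The same bounds on the value and derivative hold for the mean $\kappa^*_z$ of $\kappa_z$ conditioned on typicality. At half-integers in $[z_0,2z_0]$, this mean differs from $\bar\kappa_z$ by $O(s^{-10})$. Choose a deterministic half-integer $z_1\in[z_0,2z_0]$ with $|\kappa^*_{z_1}-z_0|\leq2$. Then
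\begin{align*}
\tfrac12|\hat z-z_1|\leq|\kappa_{\hat z}(\lambda')-\kappa_{z_1}(\lambda')|\leq4+|\kappa_{z_1}(\lambda')-\kappa^*_{z_1}|,
\qquad|\kappa^*_{\hat z}-z_0|\leq2+2|\hat z-z_1| .
\end{align*}
By Lemma~\ref{lem:jm}(i), it follows that $\E(\bar\kappa_{\hat z}-z_0)^2\lesssim1$.

Finally, apply Lemma~\ref{lem:measure} to an independent batch with $z=\hat z$, and output $\widehat R_u(\rho)=z_0\widetilde R$. The two batches use at most $4s$ copies. Conditional on $\hat z$, Lemma~\ref{lem:measure} bounds the fluctuation around $z_0\bar R$, and \eqref{eq:bias} bounds the bias. Averaging over $\hat z$, the mean squared error against $A$ is $O(L^2(\|A\|_2^2/z_0+\|A\|_1^2/z_0^2))$. Substituting $z_0=s/u$ proves the theorem. \qed

\section{Proofs for the Lower Bound}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $p_y=\tr(M_y\rho^{\otimes b})$ and $\omega_y=(\rho^{1/2})^{\otimes b}M_y(\rho^{1/2})^{\otimes b}/p_y$. The $\omega_y$ are states whose average is $\rho^{\otimes b}$. With $\tilde A=\rho^{-1/2}A\rho^{-1/2}$, the product rule gives
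\begin{align}\label{eq:score}
\tr(AY)=\tr\Big(\omega_y\sum_{j=1}^b\tilde A_j\Big).
\end{align}
Since $\tr(\rho\tilde A)=\tr A=0$, this has mean zero. By Jensen's inequality,
\begin{align*}
\E(\tr AY)^2\leq\tr\Big[\rho^{\otimes b}\Big(\sum_j\tilde A_j\Big)^2\Big]=b\tr(A\rho^{-1}A)\leq2nb\|A\|_2^2 .
\end{align*}
Summing over an orthonormal basis gives $\E\|Y\|_2^2\leq2n^3b$, which proves the last claim when $b\geq n^2$.

Suppose that $b<n^2$. By \eqref{eq:score}, \ref{s:wt}, and $\|\tilde A\|_2\leq2n\|A\|_2$, the norm $\|Y\|_2$ is at most $2n$ times the mean of $\|\lambda\|_2$ in the state $\omega_y$. Hence $\E\|Y\|_2^2\leq4n^2\,\E\|\lambda\|_2^2$, where $\lambda$ is now measured on $\rho^{\otimes b}$. The sum of the squared row lengths, minus the sum of the squared column lengths, equals $2\sum_\square\ct(\square)$. By \ref{s:jm}, the sum of the contents is the eigenvalue of the sum of all transpositions. Using \ref{s:rsk}, we conclude that
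\begin{align*}
\E\|\lambda\|_2^2\leq b(b-1)\tr\rho^2+b\,\E\,\ell(\lambda)\lesssim\frac{b^2}n+b^{3/2}\lesssim b^{3/2}.
\end{align*}
Thus $\E\|Y\|_2^2\lesssim n^2b^{3/2}=n^3b/\alpha(b)$.
\end{proof}

\section{Clustering Quantum Devices}\label{app:cluster}

We prove Theorem~\ref{thm:cluster}. Since $P$ is known, its copies can be prepared for free. Let $t\geq1$, and consider budgets $(s_Q,s_D)=(tm,m)$. The conditions \eqref{eq:region} then read
\begin{align*}
m\geq\frac1{\eps^2},\qquad m\geq\frac n{t^{1/2}\eps^2},\qquad m\geq\frac{n^{6/5}}{t^{3/5}\eps^{8/5}}.
\end{align*}
Either Algorithm~1 or certification \citep{BOW19} therefore succeeds with $m=\widetilde O(M(t))$. Conversely, when $P=I/n$, Theorem~\ref{thm:main}(b) shows that $m\gtrsim M(t)$ is necessary. It also shows that $s_D\gtrsim n/\eps^2$ is necessary when $s_Q=0$.

\subsection{Upper Bounds}

Let $t=k$ for adaptive allocation and $t=r$ for non-adaptive allocation. If the minimum in $M(t)$ equals $n/\eps^2$, certify every source with error $1/(9k)$.

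Otherwise, choose $\min\{k,\lceil3k/r\rceil\}$ random candidate sources. Except with probability $e^{-3}$, one of them emits $Q$. Certifying each candidate with error $1/(9k)$ finds such a source, at total cost $\widetilde O(kn/(r\eps^2))$. Using $\widetilde O(tM(t))$ further copies from it, generate $O(\log k)$ independent triples $(O,\mu_P,\mu_Q)$ as in Algorithm~1. Classify each source by a majority vote over these triples, using $\widetilde O(M(t))$ of its copies. Each vote errs with probability at most $1/(9k)$, so the total error is below $1/3$.

With adaptive allocation, this gives the stated bound. With non-adaptive allocation, we reserve $\widetilde O(rM(r))$ copies for every candidate. This also covers certification, since $rM(r)\geq n/\eps^2$. The total is $\widetilde O(kM(r))$.

\subsection{Lower Bounds}

Given a clustering algorithm with total budget $T$, we build an LFHT protocol for $P=I/n$. Fix $j\in\{1,r\}$, and choose uniformly random disjoint sets $\mathcal I_Q,\mathcal I_D\subset[k]$ of sizes $r-j$ and $j$. Run the algorithm with $Q$ at the indices in $\mathcal I_Q$, with $D$ at those in $\mathcal I_D$, and with $P$ elsewhere. Stop and answer $D=Q$ if it requests more than $40Tj/k$ copies from $\mathcal I_D$. In the non-adaptive case, do the same if it allocates more than $40Tr/k$ copies to $\mathcal I_Q$. Otherwise, answer $D=Q$ exactly when it outputs $\mathcal I_Q\cup\mathcal I_D$.

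If $D=Q$, the clustering promise holds, so the answer is correct with probability at least $2/3$. If $D=P$, then conditional on $\mathcal I_Q$, the unstopped run is independent of $\mathcal I_D$, which is a random subset of at least $k/2$ indices. This set receives at most $2Tj/k$ requests in expectation, and the output equals $\mathcal I_Q\cup\mathcal I_D$ with probability at most $2/k$. A non-adaptive allocation is also independent of $\mathcal I_Q$. By Markov's inequality, the error is at most $\frac1{20}+\frac1{40}+\frac2k<\frac13$.

Let $m=40T/k$. Taking $j=1$ gives a protocol with budgets $(s_Q,s_D)$ at most $(km,m)$ in general, and at most $(rm,m)$ in the non-adaptive case. Hence $T_{\mathrm a}\gtrsim kM(k)$ and $T_{\mathrm{na}}\gtrsim kM(r)$. Taking $j=r$ gives budgets $(0,rm)$, and hence $T_{\mathrm a}\gtrsim kn/(r\eps^2)$. \qed

\end{document}
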